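# Spectral Neural Networks: Global Convergence of Training Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spectral Neural Network (SNN) computes the leading eigenvectors of a matrix by minimizing a loss that is non-convex in the network's outputs as well as in its weights. Li, Sonthalia and García Trillos showed that the landscape in the outputs is benign, and left open whether overparameterized training inherits this property. We prove that it does for networks with a wide layer of rectified power units $z_+^q$, $q>2$, in the mean-field scaling and at every initialization scale. For every positive semi-definite matrix, gradient flow almost surely converges to an exact global minimizer once the finite width is large enough. We treat deep networks ending in a wide residual block, and two-layer networks with an arbitrarily small generic output shift. No noise or regularization is used, and neither convergence nor boundedness of the weights is assumed. More generally, training reaches a second-order critical point of any coercive analytic loss of the outputs.

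## 1. Introduction

Eigenvectors of similarity matrices underlie spectral clustering, manifold learning, and much of the theory of contrastive learning (von Luxburg 2007; HaoChen et al. 2021). When the matrix is large, one can try to obtain them by training a neural network (Shaham et al. 2018; HaoChen et al. 2021). Given points $x_1,\dots,x_n\in\mathbb R^d$ and a positive semi-definite matrix $\mathcal A_n$, an SNN minimizes

$$
L=\ell(Y),\qquad \ell(Y)=\|YY^\top-\mathcal A_n\|_F^2, \tag{1.1}
$$

where $Y\in\mathbb R^{n\times r}$ has rows $f(x_1),\dots,f(x_n)$ and $f$ is the network.

Li, Sonthalia and García Trillos (2023) proved that global minimizers of (1.1) approximate graph Laplacian eigenvectors, and that the *ambient* loss $\ell$ has a benign landscape. Their experiments suggest that wide networks behave like the ambient problem, and they pose a proof as an open problem. They also point out that the usual theories of wide networks rely on convexity of $\ell$. This leads to three questions.

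> **Q1** Does gradient training of a wide SNN reach a global minimizer, even when the network does not stay close to its linearization?
>
> **Q2** Which properties of a general ambient loss carry over to training?
>
> **Q3** What keeps training away from the spurious critical points created by the parameterization, including those at infinity?

**Contributions.** We answer these questions for the activation $z_+^q=\max(z,0)^q$ with rational $q>2$. The case $q=3$ is the activation of the Deep Ritz method (E and Yu 2018). The answer has to concern trajectories, because the landscape in the weights is never benign. For instance, a two-layer network whose neurons are all strictly inactive is a local minimum at every width.

Our argument uses the fact that these neurons are homogeneous of degree larger than two. Small neurons are therefore slow, while a neuron driven by a steady residual explodes in finite time. We show that if training stalled, the direction of the residual would be nearly constant over a long window. Neurons that had barely moved would then explode, and this would cost more energy than the loss can supply.

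The main results are the following.

- Gradient flow on (1.1) converges to an exact global minimizer at finite width, and does so exponentially fast in its final phase if there is an eigengap (Theorem 2.1).
- For every coercive analytic ambient loss, the tangent kernel stays uniformly positive definite, and the output converges to a second-order critical point of that loss (Theorem 3.1).
- For least squares with almost any labels, an unregularized two-layer network converges to zero loss at a width-independent exponential rate (Corollary 2.2). To our knowledge, even this convex case is new.

### 1.1. Related work

**Training with spectral and self-supervised losses.** Simon et al. (2023) analyze a linearized model of Barlow Twins. Fleissner, Anil and Ghoshdastidar (2025) prove that its tangent kernel becomes constant at large width in the kernel scaling, under a condition on the initial loss. They note that convergence to the spectral solution was not known even for linearized networks.

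**Mean-field convergence.** For convex losses, Chizat and Bach (2018) prove that the infinite-width flow is globally optimal *if it converges*. The results of Wojtowytsch (2020) and of Petit, Poon and Peyré (2026) are also conditional on convergence. Other guarantees use noise (Mei, Montanari and Nguyen 2018), input dimension at least $n$ (Chen, Vanden-Eijnden and Bruna 2022), or particular quadratic energies (Chizat et al. 2026). Wang et al. (2026) prove convergence of Wasserstein–Fisher–Rao descent for Gaussian mixtures by transferring a finite-dimensional gradient inequality to measures. All of these objectives are convex in the output. For ReLU, Boursier and Flammarion (2025) give data on which a class of small initializations fails at every width.

**Greedy dynamics.** The picture of dormant units that wake up one after another is established in the study of small initializations; see Kunin et al. (2025). For tensor decomposition, Wang et al. (2020) and Ge et al. (2021) turn it into proofs for modified algorithms that re-initialize small components. We use this picture too, but the original random initialization supplies all the dormant units.

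**Saddles and critical points at infinity.** Gradient methods almost surely avoid strict saddles (Lee et al. 2019), though possibly after an exponentially long delay (Du et al. 2017). Our genericity argument is modeled on the theory of asymptotic critical values (Kurdyka, Orro and Simon 2000). It is combined with the familiar reduction of width by Carathéodory's theorem (see Bach 2017). The explosion estimate uses similarity variables, as in Giga and Kohn (1985), and a shooting argument of Ważewski type.

## 2. Spectral approximation by gradient flow

Throughout, the points $x_i$ are distinct and $q>2$ is rational. A neuron is a vector $\theta=(a,w,b)\in\mathbb R^p$, where $a\in\mathbb R^r$. We write $|\cdot|$ for Euclidean and Frobenius norms.

**Assumption 2.1.** The initial neurons $\theta_1(0),\theta_2(0),\dots$ are i.i.d. with law $\mu_0$, and the network of width $m$ uses the first $m$. One of the following settings holds.

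**(D) Deep network.**
$$
f(x)=Wh_\omega(x)+\frac1m\sum_{j=1}^m a_j\,\big(w_j\cdot h_\omega(x)+b_j\big)_+^q .
$$
Here $h_\omega$ is a network of any fixed depth and widths, with the same activation and weights $\omega\in\mathbb R^{p'}$. All weights are trained. Their initial values are independent centered Gaussians with arbitrary positive variances that do not depend on $m$. We condition on the event that the initial features $h_{\omega_0}(x_1),\dots,h_{\omega_0}(x_n)$ are linearly independent.

**(S) Shallow network.**
$$
f(x)=f_0(x)+\frac1m\sum_{j=1}^m a_j\,(w_j\cdot x+b_j)_+^q .
$$
Here $f_0$ is a fixed function. The law $\mu_0$ has a finite moment of order $q+1$, and a density bounded below by a positive constant near the origin.

In both settings, $Z\in\mathbb R^{n\times r}$ denotes the initial value of the first term of $f$ on the data. Training is gradient flow in the mean-field scaling:

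$$
\dot\theta_j=-m\nabla_{\theta_j}L,\qquad \dot W=-\nabla_WL,\qquad \dot\omega=-\nabla_\omega L. \tag{2.1}
$$

In setting (S), all terms involving $W$ or $\omega$ are omitted, here and below. The flow exists for all time, since the decrease of $L$ bounds the integral of the squared speed.

### 2.1. Convergence to global minimizers of the SNN objective

Let $r<n$, and let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\mathcal A_n$, with orthonormal eigenvectors $v_l$. Put $Y^*=[\sqrt{\sigma_1}v_1,\dots,\sqrt{\sigma_r}v_r]$.

**Theorem 2.1 (Training an SNN computes the leading eigenvectors).** *Let $\mathcal A_n$ be any symmetric positive semi-definite matrix. Consider setting (D), or setting (S) with $Z$ outside a Lebesgue-null set that does not depend on $\mu_0$. Almost surely, the following hold for all sufficiently large $m$.*

1. *The weights converge under (2.1), and the limiting output is a global minimizer of $\ell$ over $\mathbb R^{n\times r}$.*
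2. *If $\sigma_r>\sigma_{r+1}$, then*
$$
\min_{O\in\mathbb O_r}|Y(t)-Y^*O|\le C_me^{-ct},
$$
*where $\mathbb O_r$ is the orthogonal group and $c>0$ does not depend on $m$.*
3. *Gradient descent from the same initialization converges to a global minimizer for every sufficiently small constant step size.*

*The constants and the admissible step size may depend on the initialization. The step size may also depend on $m$.*

In particular, the theorem applies to the graph matrix of Li, Sonthalia and García Trillos, whose leading eigenvectors are the lowest eigenvectors of the normalized graph Laplacian.

**Remark 2.1.** The event in (D) can be made as likely as desired by choosing the fixed widths large enough (Lemma A.1). In (S), any random $f_0$ whose values on the data have a joint density is admissible, however small it is. In both settings the first term of $f$ serves to break ties between spurious critical points.

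**Remark 2.2.** Neither setting is a kernel regime. In (S), we have $|Y-Z|\le\frac Cm\sum_j|\theta_j|^{q+1}$. If $Z$ is small and the initialization has scale $\tau\ll1$, this moment must grow from order $\tau^{q+1}$ to order one.

In (D), Theorem 3.1 and Lemma 3.2 show that the mean squared displacement of the weights tends to zero as $m\to\infty$, while the output moves by order one. By Cauchy–Schwarz, the largest displacement of a neuron must then diverge. The eigenvectors are learned by a vanishing fraction of neurons that travel very far.

### 2.2. Least squares

For regression, the shift can be absorbed into the labels.

**Corollary 2.2.** *Consider setting (S) with $f_0=0$ and $L=|Y-Y^\circ|^2$. For Lebesgue-almost every label matrix $Y^\circ$ there is $c>0$ such that, almost surely, for all sufficiently large $m$,*
$$
L(t)\le L(0)e^{-ct}\qquad\text{for all }t\ge0.
$$

**Remark 2.3.** In setting (S), the proof uses only properties (P1)–(P3) of Lemma A.1. These also hold for $\phi(u,v,w)=u\otimes v\otimes w$. Hence unmodified gradient flow on a sufficiently overparameterized CP decomposition fits almost every third-order tensor, from any initialization scale.

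## 3. Training dynamics for a general ambient loss

In this section $\ell:\mathbb R^{n\times r}\to\mathbb R$ is any real analytic function with compact sublevel sets. Put $k=q+1$ and $\alpha=k-2>0$.

Let $\phi(\theta,\omega)\in\mathbb R^{n\times r}$ be the output of one neuron on the data. It is positively homogeneous of degree $k$ in $\theta$. For $\Theta=(\theta_1,\dots,\theta_m)$ and $\xi\in\mathbb R^{n\times r}$, write

$$
y(\omega,\Theta)=\frac1m\sum_j\phi(\theta_j,\omega),\qquad V_\xi(\theta,\omega)=\langle\xi,\phi(\theta,\omega)\rangle .
$$

**Theorem 3.1 (Wide networks inherit the ambient landscape).** *Consider setting (D), or setting (S) with $Z$ outside a Lebesgue-null set that does not depend on $\mu_0$. Almost surely, there are $S<\infty$ and $\lambda>0$ such that the following hold for all sufficiently large $m$.*

1. *The weights converge, and $S_m:=\int_0^\infty|\nabla\ell(Y(t))|\,dt\le S$. In setting (D), $S_m\to0$.*
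2. *For all $t\in[0,\infty]$ and all $\xi$,*
$$
\frac1m\sum_j|\nabla_\theta V_\xi(\theta_j(t),\omega(t))|^2\ge\lambda|\xi|^2 .
$$
*In particular, $\dot L\le-\lambda|\nabla\ell(Y)|^2$.*
3. *The limiting output satisfies $\nabla\ell(Y(\infty))=0$ and $\nabla^2\ell(Y(\infty))\succeq0$.*

*In setting (S), $S$ and $\lambda$ are deterministic.*

The proof has three ingredients. By the law of large numbers, there is an integer $\ell_0$ such that, for large $m$, the output starts and therefore stays in $\mathcal K=\{\ell\le\ell_0\}$.

Where $\nabla\ell\ne0$, put $\nu=\nabla\ell/|\nabla\ell|$. Unless the flow is stationary, $\nabla\ell(Y(t))$ never vanishes. We can then use the *residual clock*

$$
s=\int_0^t|\nabla\ell(Y(t'))|\,dt'\in[0,S_m).
$$

Primes on weights denote derivatives in $s$. With $g(s)=\nu(Y(s))$, every neuron solves

$$
\theta'=-\nabla_\theta V_{g(s)}(\theta,\omega(s)). \tag{3.1}
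$$

The loss satisfies

$$
\frac{dL}{ds}=-|\nabla\ell(Y)|\,D,\qquad D:=|W'|^2+|\omega'|^2+\frac1m\sum_j|\theta_j'|^2. \tag{3.2}
$$

**Lemma 3.2 (Bounded action).** *There is a constant $E$, depending only on $\ell$ and $\ell_0$, such that $\int_0^{S_m}D\,ds\le E$.*

The second ingredient describes the outputs at which training can stall. Define

$$
\kappa(\omega,\Theta,\xi)=\frac1m\sum_j|\theta_j|\,|\nabla_\theta V_\xi(\theta_j,\omega)|+|\omega-\omega_0|\,\Big|\frac1m\sum_j\nabla_\omega V_\xi(\theta_j,\omega)\Big| .
$$

Call a point $Y\in\mathcal K$ with $\nabla\ell(Y)\neq0$ **$\varepsilon$-stalled** if there are $\omega$ and $\Theta$, of any width and any norm, such that

$$
|\omega-\omega_0|+|Y-Z-y(\omega,\Theta)|+\kappa(\omega,\Theta,\nu(Y))\le\varepsilon. \tag{3.3}
$$

**Proposition 3.3 (At a stall, the loss determines the residual direction).** *Fix $\omega_0$. For almost every $Z$, the following holds for every integer $\ell_0$ and every $\delta>0$. There is $\varepsilon>0$ such that any two $\varepsilon$-stalled points $Y,\tilde Y$ with $|\ell(Y)-\ell(\tilde Y)|\le\varepsilon$ satisfy $|\nu(Y)-\nu(\tilde Y)|\le\delta$.*

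The third ingredient concerns (3.1) with prescribed inputs on $[0,T]$, namely a measurable $g$ with $|g|\le1$ and a continuous $\omega$. Let $\mathcal E_{g,\omega}(\theta)\in[0,\infty]$ be the action $\int|\theta'|^2ds$ of the solution starting at $\theta$, taken over its maximal interval of existence in $[0,T]$.

**Proposition 3.4 (A steady residual has infinite cost).** *There are $\delta_0,\rho_0>0$, depending only on $\phi$ and $\omega_0$, with the following property. Suppose that $T>0$, $|\xi|=1$, and*
$$
\frac1T\int_0^T|g-\xi|\,ds\le\delta_0,\qquad \sup_{s\le T}|\omega(s)-\omega_0|\le\delta_0 .
$$
*Then*
$$
\int_{|\theta|\le\rho_0T^{-1/\alpha}}\mathcal E_{g,\omega}(\theta)\,d\theta=\infty .
$$

These statements combine as follows. If the clock runs for too long, Lemma 3.2 gives a window in which the output is stalled most of the time. Proposition 3.3 makes $g$ nearly constant there, and Proposition 3.4 then contradicts Lemma 3.2.

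**Remark 3.1.** Proposition 3.4 needs $g$ to be nearly constant only *on average*. This is why we need no prior proof that the residual converges or that the weights stay bounded. The bound on the clock also explains why ambient saddles do no harm. However long the network waits near one, its small neurons remain available afterwards.

## 4. Conclusions

For the architectures considered here, a benign ambient landscape is enough for training to succeed, and an SNN converges to the spectral embedding it was designed to compute.

The results have definite limits. They do not cover ReLU, nor the shallow SNN with exactly zero shift. The required width is finite but not explicit. We do not bound the time spent near ambient saddles, and we make no claim about the trained network away from the data. A quantitative form of Proposition 3.3 would be the main step toward an explicit width.

## Appendix A. Auxiliary results

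### A.1. Properties of the neurons

**Lemma A.1.** *Under Assumption 2.1:*

- *(P1) $\phi$ is semialgebraic and $C^2$.*
- *(P2) $\phi$ is positively homogeneous of degree $k>2$ in $\theta$.*
- *(P3) For every $\xi\ne0$, the function $V_\xi(\cdot,\omega_0)$ takes a negative value.*

*Moreover, the fixed widths in (D) can be chosen so that the independence event has probability arbitrarily close to one.*

*Proof.* Properties (P1) and (P2) hold because $q>2$ is rational.

Let $h_1,\dots,h_n$ be the distinct inputs of the wide layer, and let $\xi_i$ be the rows of $\xi$. Choose $w$ so that the numbers $w\cdot h_i$ are distinct. Choose $b$ so that $w\cdot h_i+b>0$ for exactly one of the indices with $\xi_i\ne0$. Taking $a=-\xi_i$ for that index proves (P3).

The same argument shows that the vectors $((w\cdot h_i+b)_+^q)_{i\le n}$ span $\mathbb R^n$. By continuity, an infinite sequence of independent Gaussian units almost surely spans $\mathbb R^n$ too. Applying this to each layer in turn gives the last claim. ∎

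### A.2. The Łojasiewicz inequality and the proof of Lemma 3.2

An analytic function $\ell$ has a finite set $\mathcal C$ of critical values on the compact set $\mathcal K$. There are $c>0$ and $\gamma\in(0,1)$ such that

$$
|\nabla\ell(Y)|\ge c\,\operatorname{dist}(\ell(Y),\mathcal C)^\gamma\qquad\text{for all }Y\in\mathcal K \tag{A.1}
$$

(Łojasiewicz 1965). Since $L$ is non-increasing, (3.2) and (A.1) give

$$
\int_0^{S_m}D\,ds=\int_0^{S_m}\frac{-dL/ds}{|\nabla\ell(Y)|}\,ds\le\frac1c\int_{\min\ell}^{\ell_0}\operatorname{dist}(u,\mathcal C)^{-\gamma}\,du=:E<\infty .
$$

This proves Lemma 3.2. ∎

### A.3. Definable families

"Definable" means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and it is closed under first-order definitions. We use the following standard facts (van den Dries and Miller 1996).

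- A definable family of non-empty sets has a definable selection.
- A definable set with empty interior is nowhere dense and Lebesgue-null.
- A definable $C^1$ function has finitely many critical values.
- A definable function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to $c\,\varepsilon^e$, with $c\ne0$ and $e\in\mathbb Q$.
- If $U$ is an open ball, a definable function on $U\times(0,1)$ is $C^1$ and of constant sign on $U_1\times(0,\varepsilon_1)$, for some ball $U_1\subset U$ and some $\varepsilon_1>0$. This follows from cell decomposition.

**Lemma A.2.** *Let $F(Z,\varepsilon)$ be a definable real function on $U\times(0,1)$. After replacing $U$ by a smaller ball, the following hold for each $Z\in U$ as $\varepsilon\to0$.*

*(a) If $F(\cdot,\varepsilon)$ has a finite pointwise limit $F_0$, then $F_0$ is $C^1$ and $D_ZF\to DF_0$.*

*(b) $|D_ZF|=O(|F|)$.*

*Proof.* (a) Shrink so that $F$ and $F_0$ are $C^1$, and subtract $F_0$ from $F$. Each partial derivative $\partial_iF$ has a limit in $[-\infty,\infty]$ that is definable in $Z$.

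Suppose this limit is non-zero on an open set. Shrinking again, and changing sign if necessary, we get $\partial_iF>c>0$ on some $U_1\times(0,\varepsilon_1)$. Integrating along the $i$-th coordinate contradicts $F\to0$. Hence all these limits vanish outside a nowhere dense set.

(b) Shrink so that $F$ has constant sign for small $\varepsilon$. If $F$ vanishes there, we are done. Otherwise each $Z$ has a rational leading exponent $e(Z)$. The countably many definable sets $\{e(Z)=e\}$ cover $U$, so one of them contains a ball. On that ball $\varepsilon^{-e}F$ has a finite non-zero limit, and (a) applied to $\varepsilon^{-e}F$ gives the claim. ∎

## Appendix B. Proof of Proposition 3.3

It suffices to treat one integer $\ell_0$.

**Step 1: reduction to a fixed width.** For fixed $\omega$ and $\xi$, the map

$$
\theta\mapsto\big(\phi(\theta,\omega),\ \nabla_\omega V_\xi(\theta,\omega),\ |\theta|\,|\nabla_\theta V_\xi(\theta,\omega)|\big)\in\mathbb R^{m_*},\qquad m_*=nr+p'+1,
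$$

is positively homogeneous of degree $k$. By Carathéodory's theorem for cones, any average of its values is a non-negative combination of $m_*$ values. The coefficients can be absorbed by rescaling the neurons. So we may always take width $m_*$ in (3.3), and being $\varepsilon$-stalled is a definable condition on $(Y,Z,\omega_0,\varepsilon)$.

Call $(Y,\xi)$ a *stalled pair* if, for every $\varepsilon>0$, there is an $\varepsilon$-stalled point $Y_\varepsilon$ with

$$
|Y_\varepsilon-Y|+|\nu(Y_\varepsilon)-\xi|\le\varepsilon .
$$

Call $Z$ *exceptional* if it has stalled pairs $(Y,\xi)$ and $(\tilde Y,\tilde\xi)$ with $\ell(Y)=\ell(\tilde Y)$ and $\xi\ne\tilde\xi$.

If the conclusion of the proposition fails for $Z$, compactness of $\mathcal K$ and of the unit sphere shows that $Z$ is exceptional. The exceptional set is definable, jointly in $(Z,\omega_0)$. It therefore suffices to show that, for fixed $\omega_0$, it contains no ball.

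Suppose it contains a ball $U$. Choose the two pairs as definable functions of $Z\in U$. For the first pair, choose $Y_\varepsilon$, and weights $\omega_\varepsilon,\Theta_\varepsilon$ of width $m_*$ satisfying (3.3), as definable functions of $(Z,\varepsilon)$. We will shrink $U$ finitely many times.

**Step 2: an envelope identity.** Put $y_\varepsilon=y(\omega_\varepsilon,\Theta_\varepsilon)$ and $\xi_\varepsilon=\nu(Y_\varepsilon)$. Apply Lemma A.2(b) to each coordinate of $\Theta_\varepsilon$ and of $\omega_\varepsilon-\omega_0$. This gives

$$
|D_Z\theta_{j,\varepsilon}|=O(|\theta_{j,\varepsilon}|),\qquad |D_Z\omega_\varepsilon|=O(|\omega_\varepsilon-\omega_0|).
$$

Viewing matrices as vectors, the chain rule yields

$$
|\xi_\varepsilon^\top D_Zy_\varepsilon|=O\big(\kappa(\omega_\varepsilon,\Theta_\varepsilon,\xi_\varepsilon)\big)\to0 .
$$

Since $y_\varepsilon\to Y-Z$, Lemma A.2(a) shows that $Y$ is $C^1$ in $Z$ and that $D_Zy_\varepsilon\to DY-I$. Hence

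$$
\xi^\top DY=\xi^\top. \tag{B.1}
$$

**Step 3: the point $Y$ is not critical for $\ell$.** Suppose $\nabla\ell(Y(Z))=0$ throughout $U$. Then $\ell(Y(Z))$ equals a constant $c_*\in\mathcal C$. Lemma A.2(b), applied to $\ell(Y_\varepsilon)-c_*$, and inequality (A.1) give

$$
|\nabla\ell(Y_\varepsilon)^\top D_ZY_\varepsilon|=O(|\ell(Y_\varepsilon)-c_*|)=o(|\nabla\ell(Y_\varepsilon)|).
$$

Divide by $|\nabla\ell(Y_\varepsilon)|$ and apply Lemma A.2(a) to $Y_\varepsilon$. We obtain $\xi^\top DY=0$, which contradicts (B.1) because $|\xi|=1$. After shrinking $U$ we may thus assume that $\nabla\ell(Y)\ne0$, and then $\xi=\nu(Y)$.

**Step 4: conclusion.** By (B.1),

$$
\nabla_Z\big[\ell(Y(Z))\big]=|\nabla\ell(Y)|\,\xi\ne0 .
$$

On a smaller ball, the same identity holds for $(\tilde Y,\tilde\xi)$. The functions $\ell(Y(Z))$ and $\ell(\tilde Y(Z))$ coincide, so their normalized gradients $\xi$ and $\tilde\xi$ coincide. This is a contradiction. ∎

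## Appendix C. Proof of Proposition 3.4

The substitution $\theta(s)\mapsto T^{1/\alpha}\theta(Ts)$ preserves the form of (3.1) and multiplies actions by a constant. We may therefore take $T=1$. By compactness of the unit sphere, it is enough to find $\delta_0$ and $\rho_0$ for one fixed $\xi$.

Write $V=V_\xi(\cdot,\omega_0)$. Let $\Delta(s)$ be the $C^2$ norm of $V_{g(s)}(\cdot,\omega(s))-V$ on the unit ball. Given $\eta>0$, property (P1) lets us choose $\delta_0$ so that $\int_0^1\Delta\,ds\le\eta$. We fix $\eta$ last, and the constants below do not depend on it.

**Step 1: similarity variables.** By the Hardy–Littlewood maximal inequality, there is $s_*\in[1/2,1]$ such that

$$
\int_{s_*-\tau}^{s_*}\Delta\,ds\le C\eta\tau\qquad\text{for all }0<\tau\le s_* .
$$

Set

$$
\tau=s_*-s=s_*e^{-\sigma},\qquad \chi=\tau^{1/\alpha}\theta,\qquad P(\chi)=\frac{|\chi|^2}{2\alpha}+V(\chi).
$$

By homogeneity, (3.1) becomes

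$$
\frac{d\chi}{d\sigma}=-\nabla P(\chi)+F_\sigma(\chi). \tag{C.1}
$$

On any fixed ball, the $C^1$ norm of the error $F_\sigma$ is at most $C\Delta$. Since $d\sigma=ds/\tau$, the choice of $s_*$ gives

$$
\int_i^{i+1}\Delta\,d\sigma\le C\eta\qquad\text{for }i=0,1,2,\dots \tag{C.2}
$$

**Step 2: a curvature bound.** Let $v=-\min_{|u|=1}V(u)$, which is positive by (P3). Define

$$
z_*=\alpha kv,\qquad \varrho=z_*^{-1/\alpha},\qquad \mathcal M=\{\varrho u:\ |u|=1,\ V(u)=-v\}.
$$

The function $V+v|\cdot|^k$ is non-negative and vanishes on $\mathcal M$, so its Hessian is positive semi-definite there. Consequently, on $\mathcal M$,

$$
\nabla^2P\succeq\Big(\frac1\alpha-vk(k-1)\varrho^\alpha\Big)I=\Big(\frac1\alpha-\frac{k-1}\alpha\Big)I=-I .
$$

By continuity, there is $\zeta\in(0,\varrho/4)$ such that

$$
\nabla^2P\succeq-\Big(1+\frac1{2\alpha}\Big)I\qquad\text{within distance }2\zeta\text{ of }\mathcal M. \tag{C.3}
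$$

**Step 3: solutions that explode exactly at $s_*$.** Use the coordinates $z=|\chi|^{-\alpha}$ and $u=\chi/|\chi|$, and put $H(u)=\alpha k(V(u)+v)\ge0$. When $F_\sigma=0$, equation (C.1) reads

$$
\frac{d}{d\sigma}(z-z_*)=(z-z_*)+H(u),\qquad \frac{du}{d\sigma}=-\frac1z\nabla_{\mathbb S}V(u), \tag{C.4}
$$

where $\nabla_{\mathbb S}$ is the gradient on the unit sphere.

Choose $\beta\in(0,z_*/5)$ such that $\beta/2$ is a regular value of $H$. Take it small enough that the set $\{|z-z_*|\le4\beta,\ H\le\beta/2\}$ lies within distance $\zeta/2$ of $\mathcal M$. Consider the compact box

$$
\mathcal B=\{|z-z_*|\le\beta,\ H(u)\le\beta/2\}.
$$

Along (C.4), $H$ is non-increasing, and it decreases strictly on the level $\beta/2$. Integrating the equation for $z$ with $0\le H\le\beta/2$, we find that a solution starting in $\mathcal B$ behaves as follows over one unit of time.

1. It stays within distance $\zeta/2$ of $\mathcal M$.
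2. It ends with $H<\beta/2$.
3. If it starts on the face $z-z_*=\pm\beta$, it ends with $\pm(z-z_*)>\beta$.

By compactness, the strict inequalities hold with a uniform margin. By (C.2) and Grönwall's inequality, solutions of (C.1) and (C.4) that start at the same point of $\mathcal B$ at time $i$ differ by at most $C\eta$ on $[i,i+1]$. For small $\eta$, the three properties therefore hold for (C.1) on every such interval, with $\zeta$ in place of $\zeta/2$.

Fix a unit vector $u_0$ with $H(u_0)<\beta/2$. Let $I_0$ be the segment in which the ray through $u_0$ meets $\mathcal B$. Suppose $I_i\subset I_0$ is a closed segment whose image at time $i$ lies in $\mathcal B$, with endpoints on the two faces. By properties 2 and 3 and continuity, some closed subsegment $I_{i+1}$ has the same property at time $i+1$.

The nested segments have a common point. By property 1, the solution $\chi_*$ starting there stays within distance $\zeta$ of $\mathcal M$ for all $\sigma\ge0$.

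**Step 4: the action of nearby solutions.** Let $\chi$ be another solution of (C.1). As long as $|\chi-\chi_*|\le\zeta$, inequality (C.3) gives

$$
\frac d{d\sigma}|\chi-\chi_*|\le\Big(1+\frac1{2\alpha}+C\Delta\Big)|\chi-\chi_*| .
$$

For small $\eta$, it follows from (C.2) that

$$
|\chi(\sigma)-\chi_*(\sigma)|\le Ce^{(1+1/\alpha)\sigma}\,|\chi(0)-\chi_*(0)| .
$$

Thus, for every small $\tau$, the ray through $u_0$ contains a segment of initial points, of length at least $c\,\tau^{1+1/\alpha}$, whose solutions satisfy $\varrho/2\le|\chi|\le3\varrho/2$ up to clock time $s_*-\tau$. For these solutions,

$$
|\theta(s_*-6^\alpha\tau)|\le\tfrac14\varrho\,\tau^{-1/\alpha},\qquad |\theta(s_*-\tau)|\ge\tfrac12\varrho\,\tau^{-1/\alpha}.
$$

By Cauchy–Schwarz, each of them has action at least $c\,\tau^{-1-2/\alpha}$. The integral of $\mathcal E_{g,\omega}$ over the segment is therefore at least $c\,\tau^{-1/\alpha}$, which diverges as $\tau\to0$.

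All these segments lie in the shell $\varrho/2\le|\theta|\le\rho_0$, where $\rho_0=2^{1/\alpha}\cdot3\varrho/2$. The admissible directions $u_0$ form a non-empty open subset of the sphere. Integration in polar coordinates completes the proof. ∎

## Appendix D. Proof of Theorem 3.1

We begin with a semicontinuity property of the action. It also shows that $\mathcal E_{g,\omega}$ is measurable.

**Lemma D.1.** *Suppose that, on $[0,T]$, $|g_m|\le1$, $g_m\to g$ weakly-$*$ in $L^\infty$, and $\omega_m\to\omega$ uniformly. If $\theta_m\to\theta$, then $\liminf\mathcal E_{g_m,\omega_m}(\theta_m)\ge\mathcal E_{g,\omega}(\theta)$. If probability measures $\mu_m$ converge weakly to $\mu_0$, then*
$$
\liminf_m\int\mathcal E_{g_m,\omega_m}\,d\mu_m\ge\int\mathcal E_{g,\omega}\,d\mu_0 .
$$

*Proof.* Let the limiting solution exist on $[0,T_1]$, and take a ball containing its path in the interior. Stop the approximating solutions when they reach the boundary of this ball. The stopped paths are uniformly Lipschitz.

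Equation (3.1) is linear in $g$. Hence every uniform subsequential limit solves the limiting integral equation up to the limit of the stopping times. By uniqueness it agrees with the limiting solution, so no stopping occurs for large $m$. The solutions therefore converge uniformly on $[0,T_1]$, and their derivatives converge weakly in $L^2$.

Weak lower semicontinuity of the norm, followed by a supremum over $T_1$, proves the first claim. The second follows from Skorokhod's representation theorem and Fatou's lemma. ∎

In setting (D), $Z$ has a density conditionally on $\omega_0$, because $W(0)$ is Gaussian and the initial features are linearly independent. So in both settings we may assume that Proposition 3.3 applies to $Z$. We also work on the almost sure event that the empirical law $\mu_m$ of the initial neurons converges weakly to $\mu_0$, together with its moments of order at most $k$.

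**Step 1: choice of constants.** Take $\delta\in(0,1/2)$ with $5\delta\le\delta_0$. In setting (S), require also that the density of $\mu_0$ be bounded below on the ball of radius $\rho_0\delta^{1/\alpha}$. Let $\varepsilon$ be given by Proposition 3.3 for this $\delta$. Put

$$
C_1=2E+2+2\int|\theta|^2d\mu_0,
$$

and choose a positive integer

$$
J\ge\max\Big\{\frac{4C_1E}{\delta\varepsilon^2},\ \frac E\varepsilon\max_{\mathcal K}|\nabla\ell|\Big\}.
$$

In setting (S), let $T_0=\delta^{-J}$. In setting (D), let $T_0>0$ be any sufficiently small number; in particular, $\sqrt{ET_0}\le\min(1,\delta_0)$.

**Step 2: slow motion implies a stall.** We claim that, for large $m$ and all $s\in[\delta^JT_0,T_0]$ with $s<S_m$,

$$
C_1sD(s)\le\varepsilon^2/4\quad\Longrightarrow\quad Y(s)\text{ is }\varepsilon\text{-stalled}. \tag{D.1}
$$

Lemma 3.2 and Cauchy–Schwarz give

$$
|W(s)-W(0)|^2+|\omega(s)-\omega_0|^2+\frac1m\sum_j|\theta_j(s)-\theta_j(0)|^2\le Es. \tag{D.2}
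$$

*Setting (S).* Here $s\ge1$, so $\frac1m\sum_j|\theta_j(s)|^2\le C_1s$. Use the current network in (3.3). The only non-zero term is

$$
\kappa=\frac1m\sum_j|\theta_j||\theta_j'|\le\sqrt{C_1sD},
$$

which proves (D.1).

*Setting (D).* Put $R=\log(1/T_0)$. Call a neuron a *core* neuron if $|\theta_j(0)|\le R$, and a *tail* neuron otherwise. Constants $C$ in this paragraph do not depend on $m$ or $T_0$.

By (3.1), core neurons move by at most $CR^{k-1}T_0\le1$ up to clock time $T_0$. Their total initial output tends to zero as $m\to\infty$, by the symmetry $a\mapsto-a$. Let $\Theta^{\rm tail}$ be the current network with the core neurons replaced by zero. Using (D.2), we get

$$
|\omega-\omega_0|+|Y-Z-y(\omega,\Theta^{\rm tail})|\le CR^{2k}\sqrt{T_0}+o(1)\qquad(m\to\infty).
$$

The Gaussian tail satisfies $\int_{|\theta|>R}|\theta|^2d\mu_0\le Ce^{-cR^2}<\delta^JT_0$ when $T_0$ is small. Hence, for large $m$,

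$$
\frac1m\sum_{\rm tail}|\theta_j(s)|^2+|\omega(s)-\omega_0|^2\le C_1s .
$$

The core neurons and the term $Wh_\omega$ contribute at most $CR^k$ to $\omega'$. Therefore $|\frac1m\sum_{\rm tail}\nabla_\omega V_g|\le|\omega'|+CR^k$, and Cauchy–Schwarz gives

$$
\kappa(\omega,\Theta^{\rm tail},g)\le\sqrt{C_1sD}+CR^k\sqrt{T_0}.
$$

Since $R^{2k}\sqrt{T_0}\to0$ as $T_0\to0$, this proves (D.1).

**Step 3: the clock stops by $T_0$.** Suppose that $S_m>T_0$ for infinitely many $m$. For each such large $m$, consider the $J$ windows $[\delta^{i+1}T_0,\delta^iT_0]$ with $0\le i<J$. By Lemma 3.2, one of them, say $[\delta T,T]$, satisfies

$$
\int_{\delta T}^TD\,ds\le E/J .
$$

By (3.2) and the choice of $J$, the loss varies by at most $\varepsilon$ on this window. By (D.1) and Markov's inequality, $Y(s)$ is $\varepsilon$-stalled on the window outside a set of measure at most $4C_1TE/(J\varepsilon^2)\le\delta T$.

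Let $\xi_m$ be the value of the residual direction $g_m$ at one stalled time in the window. Proposition 3.3 gives $|g_m-\xi_m|\le\delta$ at all the others. Elsewhere $|g_m-\xi_m|\le2$, so

$$
\int_0^T|g_m-\xi_m|\,ds\le2\delta T+2\delta T+\delta T\le\delta_0T .
$$

There are only $J$ possible values of $T$, and the paths $\omega_m$ are equicontinuous by Lemma 3.2. Pass to a subsequence along which $T$ is fixed, $\xi_m\to\xi$, $g_m\to g$ weakly-$*$, and $\omega_m\to\omega$ uniformly. By weak lower semicontinuity and (D.2), the limits satisfy the hypotheses of Proposition 3.4.

The density of $\mu_0$ is bounded below on the ball of radius $\rho_0T^{-1/\alpha}$. In (S) this holds because $T\ge1/\delta$, and in (D) because $\mu_0$ is Gaussian. Every trained neuron solves (3.1), so Proposition 3.4 and Lemmas D.1 and 3.2 give

$$
\infty=\int\mathcal E_{g,\omega}\,d\mu_0\le\liminf_m\frac1m\sum_j\int_0^T|\theta_j'|^2ds\le E .
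$$

This contradiction shows that $S_m\le S:=T_0$ for large $m$. In setting (D), $T_0$ can be taken arbitrarily small, so $S_m\to0$.

The path of the weights has length $\int_0^{S_m}\sqrt D\,ds\le\sqrt{ES}$ in the metric of (3.2), and hence it converges. This proves part 1.

**Step 4: the kernel bound.** By (P3) and Euler's identity, for each unit $\xi$ the gradient $\nabla_\theta V_\xi(\cdot,\omega_0)$ is non-zero at some unit vector. By compactness, there are unit vectors $u_1,\dots,u_l$ and constants $c_0>0$, $\zeta\in(0,1/2)$ with the following property. For each unit $\xi$ there is $i$ such that

$$
|\nabla_\theta V_\xi(\theta,\omega)|\ge c_0\qquad\text{whenever }|\theta-u_i|\le2\zeta\text{ and }|\omega-\omega_0|\le\zeta .
$$

For large $m$, the condition on $\omega$ holds along the whole trajectory, by (D.2) and Step 3.

A neuron of norm at most $2\rho$ has speed at most $C\rho^{k-1}$ in the clock $s$. Choose $\rho$ so small that $C\rho^\alpha S\le\zeta$ and that each open ball $B_i=B(\rho u_i,\rho\zeta)$ has positive $\mu_0$-mass. A neuron starting in $B_i$ then stays in $B(\rho u_i,2\rho\zeta)$ forever. Since $\mu_m(B_i)\ge\mu_0(B_i)/2$ for large $m$, part 2 holds with

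$$
\lambda=\tfrac12c_0^2\,\rho^{2k-2}\min_i\mu_0(B_i).
$$

**Step 5: second-order criticality.** The output converges and $S_m<\infty$, so $\nabla\ell(Y(\infty))=0$.

Rescale the weights linearly so that (2.1) is a Euclidean gradient flow. Let $\mathcal J$ be the Jacobian of $Y$ with respect to the weights at the limit. It is surjective by part 2, and at the limit

$$
\nabla^2L=\mathcal J^\top\nabla^2\ell(Y(\infty))\,\mathcal J .
$$

Thus a negative eigenvalue of $\nabla^2\ell(Y(\infty))$ would give a negative eigenvalue of $\nabla^2L$.

We use the following result of Lee et al. (2019, Theorem 2). For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

The time-one map of (2.1) is such a map, because $L$ is $C^2$. Its derivative at a critical point is $e^{-\nabla^2L}$. Since the initialization has a density, convergence to a critical point with a negative Hessian eigenvalue has probability zero for each $m$. This proves part 3. ∎

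## Appendix E. Proofs of Theorem 2.1 and Corollary 2.2

We first record the facts we need about the ambient loss. They are classical; Li, Sonthalia and García Trillos (2023, Section 3) give quantitative versions for full-rank $Y$.

**Lemma E.1.** *For the loss (1.1), every second-order critical point is a global minimizer. If $\sigma_r>\sigma_{r+1}$, the minimizers form the orbit $Y^*\mathbb O_r$, and near this orbit*
$$
|\nabla\ell(Y)|^2\ge c_1\big(\ell(Y)-\min\ell\big)\ge c_2\operatorname{dist}(Y,Y^*\mathbb O_r)^2
$$
*for some $c_1,c_2>0$.*

*Proof.* Put $Q=\mathcal A_n-YY^\top$. Then $\nabla\ell(Y)=-4QY$ and

$$
\nabla^2\ell(Y)[X,X]=2|YX^\top+XY^\top|^2-4\langle Q,XX^\top\rangle .
$$

Let $Y$ be second-order critical, and rotate it so that its columns $y_l$ are orthogonal. The equation $QY=0$ says that $\mathcal A_ny_l=|y_l|^2y_l$. Hence $Q$ vanishes on the span of the columns and equals $\mathcal A_n$ on its orthogonal complement.

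If $Q=0$, then $Y$ is optimal. Otherwise let $v$ be a top unit eigenvector of $Q$. Its eigenvalue $\|Q\|$ is positive, so $Y^\top v=0$. Testing the Hessian on $X=ve_l^\top$ gives $|y_l|^2\ge\|Q\|$ for every $l$. The columns are therefore eigenvectors for the $r$ largest eigenvalues, and $Y$ is optimal by the Eckart–Young theorem.

Now assume the eigengap. The same theorem identifies the minimizers as $Y^*\mathbb O_r$. At a minimizer, write $X=YB+X_\perp$ with $Y^\top X_\perp=0$. Then

$$
\nabla^2\ell(Y)[X,X]\ge2|Y(B+B^\top)Y^\top|^2+4(\sigma_r-\sigma_{r+1})|X_\perp|^2 .
$$

The right side vanishes only when $X$ is tangent to the orbit. Taylor expansion in the normal directions to this compact orbit gives both inequalities. ∎

*Proof of Theorem 2.1.* The loss (1.1) is a polynomial with compact sublevel sets. Part 1 follows from Theorem 3.1 and Lemma E.1.

For part 2, the output eventually stays in the neighborhood given by Lemma E.1. There, Theorem 3.1 yields

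$$
\frac d{dt}(L-\min\ell)\le-\lambda c_1(L-\min\ell),
$$

and the claim follows with $c=\lambda c_1/2$.

For part 3 we use the capture argument of Absil, Mahony and Andrews (2005), in the rescaled coordinates of Step 5 above. By (A.1) and surjectivity of the Jacobian, $|\nabla L|\ge c(L-\min\ell)^\gamma$ on a ball around the limit of the flow.

For small step sizes, a step from this ball decreases $L$ by at least $\frac12|\nabla L|$ times the step's length. By concavity, it decreases $(L-\min\ell)^{1-\gamma}$ by at least $c(1-\gamma)/2$ times that length. Hence there is a smaller ball, independent of the step size, from which the iterates have finite total length and never leave the first ball. Their limit is critical, and is a global minimizer by the same inequality.

Finally, gradient descent is Euler's method for (2.1). It therefore enters the smaller ball whenever the step size is small enough. ∎

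*Proof of Corollary 2.2.* Apply Theorem 3.1 in setting (S), with $\ell=|\cdot|^2$ and $Z=-Y^\circ$. Part 2 gives $\dot L\le-4\lambda L$ for all $t\ge0$. ∎
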